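# How Many Colluders Break a Shuffle Protocol? Nearly Tight Bounds under Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pure shuffle model of DP (Differential Privacy), users generate the noise, so a data collector who colludes with some of them can remove part of it. This threat is one of the two motivations for the augmented shuffle protocols of Murakami, Sei, and Eriguchi. However, they measure it with upper bounds on ε, which do not show how quickly privacy can really be lost.

We determine, up to logarithmic factors, how many colluders it takes to turn a private protocol into one that reveals a user's input. Consider $n$ users with binary inputs and a randomizer with $L\le n^{0.99}$ possible input–report pairs. The answer is $\tilde\Theta(n/\sqrt L)$. Every protocol tolerates fewer colluders, however many messages it sends. Conversely, some accurate protocols with a constant number of dummy values per user are broken by that many. We also show that one dummy per user never permits such a collapse, that two dummies do, and that polylogarithmically many messages permit a collapse caused by a single colluder.

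## 1. Introduction

Central DP [1] needs a trusted data collector, while LDP (Local DP) needs a large amount of noise. The shuffle model [2], [3] lies between them: a shuffler anonymizes the users' messages, and each user is then protected by the noise of all the others. The price is a dependence on those others. A user who shows her messages to the data collector withdraws her share of the protection [4].

Murakami, Sei, and Eriguchi [5] remove this dependence by moving the noise to the shuffler. To quantify the benefit, they write the privacy budget of a pure shuffle protocol as $g(n,\delta)$ and show that $j$ colluders replace it with $g(n-j,\delta)$. In their example, collusion with 10% of about $6\times10^5$ users raises ε from 1 to 7.2.

That jump occurs in an upper bound. The amplification theorem of [6] requires a local budget of at most $\log\frac{n-j}{16\log(2/\delta)}$, which is about 7.09 after the collusion. The bound therefore stops applying and falls back to the local budget 7.2. The example nevertheless raises a question:

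> *Can the true privacy of a pure shuffle protocol collapse when a few users collude? If so, how few?*

All users run the same randomizer, so one might expect $o(n)$ colluders to remove a negligible part of the noise. We show that this is false, even if each user merely sends her input and two dummy values. We also show that the speed of the collapse is governed by the number $L$ of input–report pairs that the randomizer can produce.

**Our Contributions.** For fixed ε and polynomially small δ, our results are as follows:

- We prove that $j$ colluders increase ε by at most $\tilde O(\sqrt L\,(j+\sqrt{dn})/n)$ in *every* pure shuffle protocol on $d$ items, provided that this quantity is at most 1 (Theorem 1).
- We give accurate protocols with a constant number of dummies per user that are broken by $\tilde O(n/\sqrt L)$ colluders (Theorem 2). This matches Theorem 1 (Corollary 1). With three dummies, $\tilde O(n^{2/3})$ colluders suffice.
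- We show that breaking a one-dummy protocol takes at least about $(1-\varepsilon/2)n$ colluders, whereas $n^{1-c}$ can break a two-dummy protocol (Proposition 1 and Theorem 3).
- We give a protocol with $O(\log^2 n)$ messages per user that is broken by one colluder (Theorem 4).

All proofs are in the Appendix.

## 2. Related Work

**Collusion Attacks.** Wang et al. [4] point out the threat of collusion with users, and [5], [7] remove it in the augmented shuffle model. Balcer et al. [8] define robust shuffle DP. They note that if users may run different randomizers, all the noise can be assigned to one of them. The closest work to our constructions is Cheu's survey [9], which gives non-robust protocols with a common randomizer. In those examples, a user may send about $n$ messages. We know of no earlier example with a constant number of messages, and no earlier bound on the number of colluders in terms of $L$.

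**Automatic Robustness.** A single-message $(\varepsilon,\delta)$-DP protocol provides $(\varepsilon+\log n,\delta)$-LDP [2], and ε-LDP if $\delta=0$ [10]. For multi-message protocols, robustness is usually established one protocol at a time, as in [8]. Theorem 1 applies to all of them.

**Techniques.** The scale $n/\sqrt L$ also appears in sample amplification [11], where one sees $n$ samples and must forge more. Our data collector sees only a sum of reports and must remove some of them. Our constructions borrow several ideas:

- the common-component decomposition behind the privacy blanket [12];
- coset coding for erasure wiretap channels [13];
- series–parallel amplification [14], [15] and polarization of statistical distance [16], [17];
- split-and-mix summation [18], [19].

## 3. Preliminaries

### 3.1 Notations

There are $n\ge2$ users and $d$ items. Throughout, $\varepsilon\in(0,1]$, $\delta\in(0,\frac12]$, logarithms are natural, and
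$$\ell=\log(n/\delta).$$
We write $C$ and $c$ for sufficiently large and sufficiently small positive constants. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\ell$. We denote total variation distance by TV and the Poisson distribution by Poi.

### 3.2 DP (Differential Privacy)

We write $P\approx_{\varepsilon,\delta}Q$ if $P(S)\le e^\varepsilon Q(S)+\delta$ and $Q(S)\le e^\varepsilon P(S)+\delta$ for all events $S$. An algorithm provides $(\varepsilon,\delta)$-DP if this relation holds between its outputs on any two databases that differ in one entry.

The relation is preserved by post-processing and by mixtures with common weights. It holds whenever the ratio of the mass functions lies in $[e^{-\varepsilon},e^\varepsilon]$ on a set of probability at least $1-\delta$ under both laws. Along a chain of constantly many relations with $\varepsilon\le1$, the ε's add, and the δ's add up to a constant factor. We use two further standard facts.

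**Composition [20].** If $P_i\approx_{\varepsilon_0,\delta_0}Q_i$ for $i\in[L]$, then for every $\delta'>0$ the product laws satisfy the relation with parameters $\varepsilon_0\sqrt{2L\log(1/\delta')}+L\varepsilon_0(e^{\varepsilon_0}-1)$ and $L\delta_0+\delta'$.

**Bernstein's inequality.** Let $Z$ be a signed sum of independent Poisson or Bernoulli variables whose means total $\nu$. Then $\Pr[|Z-\mathbb EZ|\ge t]\le2e^{-t^2/(2\nu+t)}$.

### 3.3 Pure Shuffle DP Model and Collusion with Users

Each user applies a common randomizer $\mathcal R$ to her input and obtains a *report*, which is a finite multiset of messages. Let $\mathcal M_m$ be the histogram of all messages when $m$ users run $\mathcal R$. The protocol provides $(\varepsilon,\delta)$-DP if $\mathcal M_n$ does. Its *size* is
$$L=\textstyle\sum_{x}|\mathrm{supp}\,\mathcal R(x)|.$$
For example, $L\le d2^b$ if reports can be encoded in $b$ bits.

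A data collector who colludes with $j$ users subtracts their reports. Her information about the honest users is then exactly $\mathcal M_{n-j}$ [5].

**Definition 1.** We say that $j$ colluders *break* the protocol if there are two neighboring databases of $n-j$ users and a test on $\mathcal M_{n-j}$ that identifies each of them with probability at least $1-\delta$.

**Definition 2.** In a *$k$-dummy protocol*, a report consists of at most one message determined by the input, together with at most $k$ messages drawn independently of the input.

For example, the protocol of Luo et al. [21] evaluated in [5] is a 1-dummy protocol.

## 4. Robustness of Arbitrary Protocols

**Theorem 1.** *Suppose that a protocol of size $L$ provides $(\varepsilon,\delta)$-DP, and let*
$$\varepsilon^*=C\ell^2\sqrt L\;\frac{j+\sqrt{dn}}{n}.$$
*If $\varepsilon^*\le1$, then $\mathcal M_{n-j}$ provides $(\varepsilon+\varepsilon^*,C\delta)$-DP.*

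The idea is that a data collector without colluders can imitate collusion by subtracting reports that she generates herself. This corrects the mean of the number of times each report occurs. It leaves a relative error of about $j/n$ in each of $L$ variances, which is hard to detect when $j/n\ll1/\sqrt L$. The next lemma is the one-dimensional step.

**Lemma 1.** *Let $\mu\ge0$ and $0<\kappa\le c/\ell$. There is a random variable $B$, independent of $X\sim\mathrm{Poi}((1+\kappa)\mu)$, such that $X-B\approx_{O(\kappa\ell),\,2e^{-2\ell}}\mathrm{Poi}(\mu)$.*

With one dummy, much more is true, whatever the size.

**Proposition 1.** *If a 1-dummy protocol provides $(\varepsilon,\delta)$-DP and $m\le n$, then the laws of $\mathcal M_m$ on neighboring databases are within TV distance $\frac{n+1}{m+1}(\frac\varepsilon2+\delta)$. Thus, breaking it takes at least $(1-\frac\varepsilon2-O(\delta))n$ colluders.*

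## 5. Proposed Protocols

### 5.1 Motivation and Overview

We now construct protocols that are deliberately fragile, in order to show the limits of Section 4. Inputs are bits, the task is to estimate the frequency of ones, and $\alpha=j/n\le\frac12$.

A count has a magnitude and a parity. Pairs of identical dummies blur the magnitude and leave the parity intact. We use the magnitude of one count for estimation, and we arrange for the parities to pose a decoding problem with a sharp threshold. The noise of $n$ users lies just above this threshold, and the noise of $n-j$ users lies just below it.

**Toy Example.** Suppose that the victim sends the symbol $s$ if her bit $x$ is 1, and that dummies come in the tuples $\{s,v\}$, $\{v\}$, $\{s,s\}$, and $\{v,v\}$. The parity of the count of $s$ is $x$, flipped once for each tuple $\{s,v\}$. The parity of the sum of both counts is $x$, flipped once for each tuple $\{v\}$. The data collector thus has two noisy views of $x$, and collusion makes both less noisy.

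### 5.2 Framework for Parity Protocols

The alphabet consists of a data symbol $s$, a set $V$ of further symbols, and possibly some *labels*. We specify a list of *core tuples*, each a subset of the alphabet with a positive *rate*. Given $H\ge10\ell$ and $\rho\in(0,\frac12]$, we add *padding tuples*:

- $\{v,v\}$ at rate $(H/\rho)^2$ for each $v\in V$;
- $\{s,s\}$ at rate $CH^2\ell/\varepsilon^2$.

Let $\nu$ be the total rate of all tuples. A user sends $s$ if her bit is 1. She also sends at most one tuple, choosing a tuple of rate $\lambda$ with probability $\lambda/n$.

In the *Poisson model*, each tuple instead occurs an independent Poisson number of times, with mean equal to its rate. The *load* $z_v$ is the number of occurrences of $v$ in core tuples. Let $E\subseteq V$ contain each symbol independently with probability $\rho$, and call its members *exposed*. The *ideal view* $I_x$ consists of
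$$E,\qquad\text{the label counts},\qquad(z_v)_{v\in E},\qquad(z_v\bmod2)_{v\in V\setminus E},\qquad(x+z_s)\bmod2 .$$

**Lemma 2.** *Suppose that $\mathbb Ez_v\le H/4$ for all $v\in V\cup\{s\}$ and that $\nu\le c\varepsilon n/\ell$.*

*(a) If $\mathrm{TV}(I_0,I_1)=O(\delta)$, the protocol provides $(\varepsilon,O(\delta))$-DP.*

*(b) Let $n/2\le m\le n$. An event about the tuples of $m$ users has probability $O(\delta)$ if it has probability $O(\delta)$ in the Poisson model with all rates multiplied by $m/n$.*

*(c) The count of $s$ gives an unbiased frequency estimate with expected squared error $O(H^2\ell/(\varepsilon n)^2)$.*

### 5.3 Code-Shuffle (Three or More Dummies)

Our first protocol takes its threshold from a sparse linear code.

**Lemma 3.** *Let $N=\lceil200\ell/\alpha^2\rceil\le n$ and $r=\lfloor(\frac12-\frac\alpha5)N\rfloor$. There are $\mathbf a_1,\dots,\mathbf a_N,\mathbf b\in\mathbb F_2^r$ such that the matrix $(\mathbf a_i)$ has $O(\ell)$ ones in every row and column, and the following hold when $J\subseteq[N]$ contains each index independently with probability $p$.*

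*(i) If $p\ge\frac12-\frac\alpha{12}$, then $(\mathbf a_i)_{i\in J}$ spans $\mathbb F_2^r$ except with probability $O(\delta)$.*

*(ii) If $p\le\frac12-\frac\alpha3$, then $\mathbf b$ is outside this span except with probability $O(\delta)$.*

**Protocol.** We create *wires*, each carrying a vector in $\mathbb F_2^r$. There are $r$ base wires carrying the unit vectors, $N$ input wires carrying the $\mathbf a_i$, and a data wire carrying $\mathbf b$. We build each $\mathbf a_i$ and $\mathbf b$ by adding unit vectors one at a time, with an auxiliary wire for each intermediate sum.

Every non-base wire then has a *gate*: a set consisting of that wire and at most two earlier wires, whose vectors sum to zero. There are $O(N\ell)$ wires, and each lies in $O(\ell)$ gates.

Fix $k\ge3$. The data wire has the single symbol $s$. Every other wire has its own $\max\{k,\lceil4\ell\rceil\}$ symbols in $V$. Let $T_i$ be a set of $k-1$ symbols of the $i$-th input wire. The core tuples are:

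- **Wire tuples:** every pair of distinct symbols of one wire, at rate $\ell$.
- **Gate tuples:** every choice of one symbol from each wire of a gate, at rate $\ell$.
- **Labeled tuples:** $\{\text{label }i\}\cup U$ for $i\in[N]$ and $U\subseteq T_i$, at rate $2^{1-k}\log2$.

We take $H=C\ell^4$ and $\rho=\min\{\frac12,(\alpha/6)^{1/(k-1)}\}$.

**Theorem 2.** *Fix $k\ge3$, on which the constants may depend. Suppose that*
$$n\ge C\ell^{12}\varepsilon^{-1}\big(\alpha^{-2k/(k-1)}+\varepsilon^{-2}\big).$$
*Then there is a $k$-dummy protocol of size $O(\ell^5/\alpha^2)$ that provides $(\varepsilon,\delta)$-DP, has expected squared error $O(\ell^9/(\varepsilon n)^2)$, and is broken by $j=\alpha n$ colluders. The attack runs in polynomial time.*

For fixed ε, this gives $j=\tilde O(n^{1/2+1/(2k)})$. Combining Theorems 1 and 2 answers our question.

**Corollary 1.** *Fix ε, $\eta>0$, and $a>0$, and let $\delta=n^{-a}$. Let $j^*(n,L)$ be the least number of colluders that break some $(\varepsilon,\delta)$-DP protocol with binary inputs and size at most $L$. For large $n$ and $\ell^6\le L\le n^{1-\eta}$,*
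$$\frac{c}{\ell^2}\cdot\frac n{\sqrt L}\;\le\;j^*(n,L)\;\le\;C\ell^{5/2}\cdot\frac n{\sqrt L}.$$
*The upper bound is attained with $k$ dummies for any fixed $k\ge3$ with $k>1/\eta$.*

### 5.4 Net-Shuffle (Two Dummies)

Gates need three symbols. With two dummies, we replace the code with a graph.

A *network* is a connected multigraph with terminals $s$ and $t$. At rate $\lambda$, each edge is independently *flipped* with probability $(1-e^{-2\lambda})/2$, which is the probability that $\mathrm{Poi}(\lambda)$ is odd. The *observation* of a bit $x$ lists, for each vertex other than $t$, the parity of its flipped edges, with $x$ added at $s$.

**Lemma 4.** *Let $\lambda_0=\frac14\log10$. There is a network with at most $(C\ell/\alpha)^C$ edges such that $x$ can be recovered with error at most δ at rate $\lambda_0$, while at rate $(1+\alpha/2)\lambda_0$ the observations of 0 and 1 are within TV distance δ.*

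**Protocol.** Let $\rho=\alpha/12$. The terminal $s$ is a wire with the single symbol $s$, and each non-terminal vertex is a wire with $\lceil9\ell/\rho\rceil$ symbols. We use wire tuples as before. For each edge, we add all tuples that take one symbol from each endpoint other than $t$. These tuples share the rate $\lambda_0/(1-\alpha)$ equally.

**Theorem 3.** *If $n\ge(C\ell/(\alpha\varepsilon))^C$, there is a 2-dummy protocol that provides $(\varepsilon,\delta)$-DP, has expected squared error at most $(C\ell/(\alpha\varepsilon))^C/n^2$, and is broken by $j=\alpha n$ colluders.*

### 5.5 Rank-Shuffle (One Colluder)

Our last protocol shows that without a bound on $L$, even one colluder can be too many.

**Protocol.** Let $q\in[n/\delta,2n/\delta]$ be prime. User $i$ draws $S_i\subseteq[n]$, including each coordinate independently with probability $20\ell/n$, and resets $S_i$ to $\emptyset$ if $|S_i|>100\ell$. She draws a uniform vector $\mathbf a_i\in\mathbb F_q^n$ supported in $S_i$ and a uniform $t_i\in\mathbb F_q$.

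She sends $\mathbf a_i$ as one message. For each coordinate in $S_i\cup\{1\}$, she also splits that coordinate of $t_i\mathbf a_i+x_i\mathbf e_1$ into $O(\ell)$ uniform additive shares and sends them, tagged with the coordinate.

**Theorem 4.** *If $n\ge C\ell$, there is a protocol with $O(\ell^2)$ messages per user that provides $(0,\delta)$-DP. With any one colluder, the data collector learns the exact sum of the honest users' bits with probability at least $1-\delta$.*

Running it alongside any private counting protocol, on a disjoint alphabet, gives a protocol with the same accuracy that one colluder breaks.

### 5.6 Comparison of Protocol Classes

Table 1 summarizes the results.

**Table 1.** Colluders needed to break the most fragile protocol of each class (binary inputs, fixed ε, polynomially small δ).

| Class | Colluders | Result |
|---|---|---|
| Size $\ell^6\le L\le n^{1-\eta}$ | $\tilde\Theta(n/\sqrt L)$ | Corollary 1 |
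| One dummy | $\ge(1-\varepsilon/2-o(1))n$ | Proposition 1 |
| Two dummies | $\le n^{1-c}$ | Theorem 3 |
| $k\ge3$ dummies | $\tilde O(n^{1/2+1/(2k)})$ | Theorem 2 |
| $O(\log^2n)$ messages | $1$ | Theorem 4 |
| Augmented protocols of [5] | cannot be broken | [5] |

## 6. Conclusions

We showed that the collapse of privacy suggested by [5] can really occur, and with a vanishing fraction of colluders. The number needed is $\tilde\Theta(n/\sqrt L)$. Hence, a privacy proof for $n$ users gives no guarantee against a constant fraction of colluders, even for protocols with two dummies per user.

Our results are asymptotic, with large logarithmic factors, and they do not show that any previously proposed practical protocol is fragile. We have not determined $j^*(n,L)$ for all $L\ge n$. Nor do we know whether a constant number of messages forces about $\sqrt n$ colluders when $L$ is unrestricted.

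## Appendix A. Proofs of Statements in Section 4

### A.1 Proof of Lemma 1

If $\mu\le100\ell$, take $B=0$. The log-ratio of the mass functions at $u$ is $u\log(1+\kappa)-\kappa\mu$. This is $O(\kappa\ell)$ on $\{u\le300\ell\}$, a set of probability at least $1-2e^{-2\ell}$ under both laws.

If $\mu>100\ell$, take $B\sim\mathrm{Poi}(\kappa\mu)$. Let $p$ be the mass function of $\mathrm{Poi}(\mu)$, and let $\Delta$ be the difference of two independent $\mathrm{Poi}(\kappa\mu)$ variables. Then $X-B$ has mass function $\tilde p(u)=\mathbb E\,p(u-\Delta)$. By Bernstein's inequality, both laws give probability at least $1-2e^{-2\ell}$ to the set $|u-\mu|\le5\sqrt{\mu\ell}$, on which $u\ge\mu/2$.

Fix such a $u$ and put $\theta=u/\mu$. The ratio $p(u-\Delta)/p(u)$ equals $\theta^\Delta\prod_{i=0}^{\Delta-1}(1-i/u)$ for $\Delta\ge0$ and $\theta^\Delta\prod_{i=1}^{|\Delta|}(1+i/u)^{-1}$ for $\Delta<0$. Both products lie between $\max\{0,1-\Delta^2/u\}$ and 1. Hence
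$$\frac{\tilde p(u)}{p(u)}\le\mathbb E\,\theta^\Delta=\exp\frac{\kappa(u-\mu)^2}{u}\le e^{50\kappa\ell}.$$
Since $\Delta$ is symmetric and $\theta^\Delta+\theta^{-\Delta}\ge2$, we also have
$$\frac{\tilde p(u)}{p(u)}\ge1-\frac{\mathbb E\Delta^2}u\ge1-4\kappa .\qquad\blacksquare$$

### A.2 Proof of Theorem 1

The hypothesis $\varepsilon^*\le1$ implies $d\le L\le n$ and $\ell\le n/36$. Fix two inputs $x,x'$ for the victim. Suppose that $n_z$ of the other $n-j-1$ honest users hold item $z$. Put
$$\nu_z=\max\{0,\,n_z-2\sqrt{n_z\ell}\},\qquad\nu=\textstyle\sum_z\nu_z\ge n-j-1-2\sqrt{dn\ell}\ge n/2.$$
Define $\kappa$ by $(1+\kappa)\nu=n+4\sqrt{n\ell}$. Then
$$0<\kappa\le\frac{14\sqrt\ell\,(j+\sqrt{dn})}n=\frac{14\,\varepsilon^*}{C\ell^{3/2}\sqrt L}.\tag{1}$$

For $a\in\{0,\kappa\}$, let $X^a$ have $L$ independent coordinates $X^a_{z,y}\sim\mathrm{Poi}((1+a)\nu_z\Pr[\mathcal R(z)=y])$. Regard each report $y$ as a count vector, and define the linear map
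$$\Psi(X)=\Big(\textstyle\sum_{z,y}X_{z,y}\,y,\ \big(\sum_yX_{z,y}\big)_z\Big).$$
Let $W^a_x=\Psi(X^a)+(\mathcal R(x),0)$. This is the histogram of the victim and of Poisson numbers of users with each item, together with those numbers. We make three observations.

1. *$W^\kappa_x\approx_{\varepsilon,2\delta}W^\kappa_{x'}$.* Condition on the numbers of users. They total at least $n-1$ except with probability δ. In that case, the histogram is $\mathcal M_n$ plus independent reports.
2. *$\mathcal M_{n-j}$ is within TV distance δ of a post-processing of $W^0_x$.* The number of users with item $z$ exceeds $n_z$ with probability at most $2e^{-2\ell}$. If no number does, add fresh reports for the missing users.
3. *There is an independent vector $B$ with $X^\kappa-B\approx_{\varepsilon^*/2,\,2\delta}X^0$.* Apply Lemma 1 to each coordinate and compose with $\delta'=e^{-\ell}$. The resulting budget is $O(\kappa\ell^{3/2}\sqrt L)$, which is at most $\varepsilon^*/2$ by (1).

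Since $\Psi$ is linear, observations 1 and 3 give
$$W^0_x\ \approx_{\varepsilon^*/2,2\delta}\ W^\kappa_x-\Psi(B)\ \approx_{\varepsilon,2\delta}\ W^\kappa_{x'}-\Psi(B)\ \approx_{\varepsilon^*/2,2\delta}\ W^0_{x'}.$$
Observation 2 completes the proof. ∎

### A.3 Proof of Proposition 1

Subtract the other users' input messages, and represent absent messages by blanks. Then $\mathcal M_n$ is equivalent to a multiset of $n+1$ messages: the victim's input message and $n$ i.i.d. dummies.

Keep a uniformly random $m+1$ of them. With probability $\gamma=\frac{m+1}{n+1}$, the victim's message is kept, and the result is the view with $m$ users. Otherwise, the result is independent of her input. So $\gamma$ times the TV distance for $m$ users is at most that for $n$ users. By DP, the latter is at most $\frac{e^\varepsilon-1+2\delta}{e^\varepsilon+1}\le\frac\varepsilon2+\delta$. A break requires distance at least $1-2\delta$. ∎

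## Appendix B. Proofs of Statements in Section 5

We prove Theorems 2–4 with $O(\delta)$ in place of δ. Running each construction with $\delta/C$ gives the stated form and changes $\ell$ by only a constant factor.

### B.1 Proof of Lemma 2

**Poisson approximation.** The number $K$ of tuples is binomial with parameters $(n,\nu/n)$. Given $K$, the tuples are i.i.d., as in the Poisson model. Writing $p_\mu$ for the Poisson mass function, the ratio of the two laws of $K$ is $p_{n-\nu}(n-K)/p_n(n)$.

By Stirling's formula and $0\le u\log(u/\mu)-u+\mu\le(u-\mu)^2/\mu$, the logarithm of this ratio is
$$O\big((1+K+(K-\nu)^2)/n\big)\qquad\text{for }K\le n/2.$$
The padding ensures $\nu\ge C\ell$. So this is $O(\nu\ell/n)$ on the set $|K-\nu|\le3\sqrt{\nu\ell}$, which has probability at least $1-\delta$ under both laws. Thus the real and Poisson models are related by $\approx_{\varepsilon/4,\delta}$. The same argument with $(m,\nu m/n)$ in place of $(n,\nu)$ proves (b).

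**Privacy.** Work in the Poisson model and subtract the other users' inputs. Since $|V|\le\nu\le n$, all loads are at most $H$ except with probability δ. Condition on core multiplicities for which this holds. The count of a padded symbol is its parity plus $2(Z+h)$. Here $Z\sim\mathrm{Poi}(\Lambda)$ counts its padding tuples, and $0\le h\le H$.

For the symbol $s$, we have $p_\Lambda(u-h)/p_\Lambda(u)=\prod_{i<h}\frac{u-i}\Lambda$. On $|u-\Lambda|\le3\sqrt{\Lambda\ell}+H$, the logarithm has absolute value $O(H(\sqrt{\Lambda\ell}+H)/\Lambda)\le\varepsilon/4$. So replacing $Z+h$ by $Z$ costs $(\varepsilon/4,\delta)$.

For $v\in V$, unimodality gives
$$\sum_u\min_{0\le h\le H}p_\Lambda(u-h)=1-\mathrm{TV}(Z,Z+H)\ge1-H\max_up_\Lambda(u)\ge1-\frac H{\sqrt\Lambda}=1-\rho.$$
Therefore $Z+h$ has law $(1-\rho)Q+\rho Q_h$, where $Q$ does not depend on $h$. Declare $v$ exposed when the second component is used. An unexposed count can be sampled from its parity, and an exposed count from $z_v$.

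Hence the real view is related by $\approx_{\varepsilon/2,O(\delta)}$ to a fixed post-processing of $I_x$. Applying this for $x=0$ and $x=1$ proves (a).

**Utility.** Each user sends at most two dummy copies of $s$. Their total has a known mean of $O(H^2\ell/\varepsilon^2)$ and a variance at most twice that mean. Subtracting the mean and dividing by $n$ proves (c). ∎

### B.2 Proof of Lemma 3

By monotonicity, it suffices to treat the two extreme values of $p$. Let the entries of the $\mathbf a_i$ be independent Bernoulli variables with mean $\theta=20\ell/r$, and let $\mathbf b$ be uniform. Note that $r\ge0.39N\ge300\ell$. Put $t=\lceil2\ell\rceil$. By Hoeffding's inequality, except with probability δ, we have $|J|\ge r+t$ in case (i) and $|J|\le r-t$ in case (ii).

In case (ii), $\mathbf b$ then lies in the span with probability at most $2^{-t}\le\delta$.

In case (i), a vector of weight $w\ge1$ is orthogonal to $r+t$ given columns with probability at most $\big(\frac{1+e^{-2\theta w}}2\big)^{r+t}$. We sum this over three ranges.

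- If $\theta w\le1$, the base is at most $e^{-\theta w/2}$. The sum is at most $\sum_{w\ge1}r^we^{-10\ell w}=O(\delta)$.
- If $1/\theta<w\le r/10$, the base is at most $0.57$, and there are at most $1.39^r$ vectors. The sum is at most $0.8^r\le\delta$.
- If $w>r/10$, then $e^{-2\theta w}\le e^{-4\ell}\le1/(r+t)$. The sum is at most $e\,2^{-t}=O(\delta)$.

Thus both failure probabilities are $O(\delta)$ on average over the vectors. By Bernstein's inequality, all row and column weights are at most $100\ell$ with probability greater than $\frac12$. Markov's inequality gives a choice with all the required properties. ∎

### B.3 Proof of Theorem 2

**Parameters.** Mean loads are $O(\ell^4)$. There are $O(N\ell^2)$ symbols and $O(N\ell^4)$ tuples, so $L=O(\ell^5/\alpha^2)$. The total rate is $O(\ell^{11}\alpha^{-2k/(k-1)}+\ell^9\varepsilon^{-2})$. Hence Lemma 2 applies and gives the error bound. In particular, there are at most $n$ wires and at most $n$ wire and gate tuples.

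Let $\varphi$ be the linear map that sends a binary vector indexed by wires to the corresponding sum of wire vectors. Its kernel is spanned by the indicators of the gates. Indeed, these lie in the kernel and reduce any vector to one supported on the base wires, where $\varphi$ is injective.

**Privacy.** Condition on the following data, whose law does not depend on $x$:

- the set $E$ and the label counts;
- the set $U\cap E$ for each labeled tuple that occurs;
- the multiplicities of the wire and gate tuples that meet $E$.

These data determine all exposed loads. What remains of $I_x$ is the parity vector on $V'=(V\setminus E)\cup\{s\}$.

The remaining wire and gate tuples have independent $\mathrm{Poi}(\ell)$ multiplicities. Their parities are jointly within TV distance $ne^{-2\ell}\le\delta$ of uniform. For each occurrence of label $i$, the set $U\setminus E$ is a uniform subset of $T_i\setminus E$.

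Up to TV distance δ, the parity vector is therefore uniform on a coset of a subspace $G\subseteq\mathbb F_2^{V'}$. This subspace is spanned by the wire and gate tuples that avoid $E$, and by the unit vectors on $T_i\setminus E$ for the labels $i$ that occur.

Call $i$ *good* if label $i$ occurs and $T_i\not\subseteq E$. Indices are good independently, with probability $\frac12(1-\rho^{k-1})\ge\frac12-\frac\alpha{12}$. By Lemma 3(i), the good $\mathbf a_i$ span $\mathbb F_2^r$ except with probability $O(\delta)$. Also, every wire has an unexposed symbol except with probability $n2^{-4\ell}\le\delta$.

Suppose that both events hold. The wire tuples span all vectors with even weight on every wire. Modulo these, the gate tuples span $\ker\varphi$. Modulo both, the good indices span $\mathbb F_2^r$. So $G=\mathbb F_2^{V'}$, and the parity vector is uniform for both values of $x$. Thus $\mathrm{TV}(I_0,I_1)=O(\delta)$, and Lemma 2(a) gives DP.

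**Attack.** The data collector subtracts the colluders' reports and the other users' inputs. She computes the parity of the total count on each wire and applies $\varphi$. Padding, wire, and gate tuples contribute zero. The result lies in
$$x\mathbf b+\mathrm{span}\{\mathbf a_i:i\in J\},$$
where $J$ is the set of labels she sees. If $\mathbf b$ is outside the span, Gaussian elimination gives $x$.

In the Poisson model with rates multiplied by $1-\alpha$, labels occur independently with probability $1-2^{\alpha-1}\le\frac12-\frac\alpha3$. By Lemmas 3(ii) and 2(b), the attack fails with probability $O(\delta)$. ∎

### B.4 Proof of Corollary 1

If $j\le cn/(\ell^2\sqrt L)$, then $\varepsilon^*\le1$ for large $n$, because $L\le n^{1-\eta}$. So $\mathcal M_{n-j}$ provides $(2,C\delta)$-DP. A break would imply $1-\delta\le(e^2+C)\delta$, which is false for large $n$.

For the upper bound, take $j=\lceil C\ell^{5/2}n/\sqrt L\rceil\le n/2$ in Theorem 2. The size is then at most $L$. The hypothesis holds for large $n$, because $\alpha^{-2}\le n^{1-\eta}$ and $(1-\eta)\frac k{k-1}<1$. ∎

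### B.5 Proof of Lemma 4

For a uniform bit $x$, let $Y=\mathbb E[(-1)^x\mid\text{observation}]$ and $u=\mathbb EY^2$. The law of $Y$ is symmetric. The TV distance between the observations of 0 and 1 is $\mathbb E|Y|\in[u,\sqrt u]$. Write $u$ and $u'$ for the values at rates $\lambda_0$ and $(1+\alpha/2)\lambda_0$. It suffices to achieve $u\ge1-\delta$ and $u'\le\delta^2$.

**Parallel composition.** Let $\xi$ be the parity of the flipped edges at $s$. Then $Y=\pm\mathbb E[(-1)^\xi\mid\text{parities at non-terminals}]$. Parallel composition adds independent copies of $\xi$, so it multiplies the values of $u$.

**Series composition.** At the shared vertex, add to the observed bit the sum of the bits observed at the other vertices of the first network. Since degrees sum to an even number, the result is $x$ plus the parity contributed by the second network. So series composition gives two conditionally independent observations of $x$.

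Their joint law has density $1+Y_1Y_2$ with respect to the product of the marginals, and $Y=\frac{Y_1+Y_2}{1+Y_1Y_2}$. Averaging over the sign of $Y_2$ gives
$$u_{12}=\mathbb E\left[Y_2^2+\frac{(1-Y_2^2)^2\,Y_1^2}{1-Y_1^2Y_2^2}\right],\tag{2}$$
where $Y_1$ and $Y_2$ are independent. In particular, $u_{12}\le u_1+u_2$.

The integrand in (2) minus $(1-Y_2^2)^2Y_1^2$ is a power series in $Y_1^2$ with non-negative coefficients, so it is convex in $Y_1$. Raising the rate in the first network post-processes its observation and replaces $Y_1$ by a conditional expectation. By Jensen's inequality, this lowers $u_{12}$ by at least $(1-u_2)^2(u_1-u_1')$.

Now put $M$ copies in series, where $Mu\le0.1$, and raise their rates one at a time. The resulting values satisfy
$$u_M\le Mu,\qquad u'_M\le Mu',\qquad u_M-u'_M\ge0.81M(u-u').\tag{3}$$
The same argument with an infinite rate gives $u_M\ge0.81Mu$.

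Finally, $\mathbb E\sqrt{1-Y^2}$ is multiplicative in series and lies in $[1-u,\sqrt{1-u}]$. So for every $M$,
$$1-u_M\le(1-u)^{M/2}.\tag{4}$$

**Widening the gap.** A single edge has $u=e^{-4\lambda_0}=0.1$ and $u/u'-1=10^{\alpha/2}-1\ge\alpha$. Given a network with $u\in[0.07,0.1]$, put two copies in parallel. Then put $M=\lfloor0.1/u^2\rfloor\le20$ copies of the result in series.

Since $Mu^2\in[0.09,0.1]$, the new value of $u$ is again in $[0.07,0.1]$. By (3), $u/u'-1$ grows by a factor of at least $2\times0.81$. After $O(\log(1/\alpha))$ steps, we have $u\ge4u'$ with $\alpha^{-O(1)}$ edges.

**Reducing the error.** Put $h=\lceil\log_4(7e^2\ell)\rceil$ copies in parallel, and then put $\lceil6\ell/u^h\rceil$ copies of the result in series. By (4) and subadditivity, the new values satisfy $1-u\le e^{-3\ell}$ and $u'\le7\ell\,4^{-h}\le e^{-2}$.

Putting $\lceil\ell\rceil$ copies of this network in parallel gives $1-u\le\delta$ and $u'\le\delta^2$. These steps multiply the number of edges by $(C\ell)^{O(1)}$. ∎

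### B.6 Proof of Theorem 3

The number of symbols and the mean loads are polynomial in $\ell/\alpha$. We can therefore choose $H$ polynomial in $\ell/\alpha$ so that Lemma 2 applies. It gives the error bound.

**Privacy.** Except with probability δ, at most a $2\rho$ fraction of each wire is exposed. Condition on such an $E$ and on the multiplicities of the core tuples that meet $E$. As in B.3, the remaining wire tuples make the unexposed parities uniform given their sums on each wire, up to TV distance δ.

After subtracting the known tuples, these sums are the network's observation of $x$, with every edge at rate at least
$$\frac{(1-2\rho)^2}{1-\alpha}\,\lambda_0\ge(1+\alpha/2)\lambda_0 .$$
Additional flips are post-processing. Thus Lemma 4 gives $\mathrm{TV}(I_0,I_1)=O(\delta)$, and Lemma 2(a) gives DP.

**Attack.** In the Poisson model with rates multiplied by $1-\alpha$, the parities of the wire totals are the observation at rate $\lambda_0$. By Lemmas 4 and 2(b), the data collector recovers $x$ with error $O(\delta)$. ∎

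### B.7 Proof of Theorem 4

We use the split-and-mix theorem [18], [19]. Suppose that each of at most $n$ users splits a value in $\mathbb F_q$ into $\lceil C(\log q+\log n+\sigma)\rceil$ uniform additive shares. Then the shuffled shares of any two input vectors with the same sum are within TV distance $2^{-\sigma}$. We take $2^{-\sigma}=\delta/n$.

Some $S_i$ is reset with probability at most δ, so we may ignore resets. Let $A$ be the matrix with rows $\mathbf a_i$. We claim that any fixed square submatrix of order $n'\in\{n-1,n\}$ is invertible except with probability $O(\delta)$.

If the pattern given by the sets $S_i$ has no perfect matching, Hall's theorem gives an empty $a\times(n'+1-a)$ block. By symmetry, we may take $a\le(n'+1)/2$, so this has probability at most $2\sum_{a\ge1}n^{2a}e^{-5\ell a}=O(\delta)$. Otherwise, the determinant is a nonzero polynomial of degree $n'$ in uniform entries. By the Schwartz–Zippel lemma, it vanishes with probability at most $n/q\le\delta$. This proves the claim.

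**Privacy.** Condition on all $(S_i,\mathbf a_i)$. Up to TV distance δ, the shares can be simulated from
$$\textstyle\sum_it_i\mathbf a_i+\big(\sum_ix_i\big)\mathbf e_1 .$$
If $A$ is invertible, this vector is uniform whatever the inputs are.

**Attack.** Remove the colluder's report. Except with probability $O(\delta)$, deleting her row and the first column of $A$ leaves an invertible matrix. The data collector can then find a vector $\mathbf y$ with $y_1=1$ that is orthogonal to every honest $\mathbf a_i$.

The inner product of $\mathbf y$ with the coordinatewise sum of the honest shares is the sum of the honest bits modulo $q$. Since $q>n$, this is their exact sum. ∎
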